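\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\HM}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Independent particle filters without forgetting:\\ optimal regret rates for every observation sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cheapest way to parallelise a particle filter is to run $M$ independent filters with $N$ particles each and to average their outputs. Over a fixed horizon this is known to match a centralised filter with $MN$ particles when $N\ge M$. Known guarantees for unbounded horizons require the model to forget its past. We show that forgetting is unnecessary if a filter is judged by its forecasts of the observations. We assume only that the transition kernels and the likelihoods have upper envelopes, whose masses have product $S$. We construct a weighted average of $M$ fully independent filters whose expected log-loss exceeds that of the exact filter by $O(1/(MN))$ per time step. This holds for every observation sequence and for arbitrarily long horizons, with an explicit constant and no constraint linking $M$ and $N$. All the filters but one are standard bootstrap filters, restarted periodically. The last one carries a pseudo-particle, and its gain in likelihood compensates for the variance of all the others. A variant that exchanges particles about once every $N/(2S)$ steps needs no transition densities and attains the rate $2eS/(MN)$. We prove that no algorithm with the same budget, parallel or centralised, improves on this by more than a universal factor. Two examples are given. In the first, a four-state model, the bootstrap filter and the plain average both lose a constant per step, however many particles they use. The second covers unbounded and unstable signals at the price of logarithmic factors.
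\end{abstract}

\section{Introduction}

Resampling couples all the particles of a particle filter, and this makes the method awkward to run on many processors. Most parallel schemes keep part of the coupling. They swap particles between neighbours \cite{Bolic}, resample whole groups \cite{Verge} or resample along a sparse graph \cite{WLH,Sen}. Crisan, M\'iguez and R\'ios \cite{CMR} argued that the coupling can be dropped. They bounded the mean square error of the average of $M$ independent filters, with $N$ particles each, by $c_t/(MN)+c_t'/N^2$. They concluded that their time--error index, the product of running time and error, is of order $1/M$ when $N\ge M$. Their analysis makes no stability assumption, and its constants grow with the time $t$.

Filters are meant to run indefinitely, so one would like to know whether this conclusion survives as $t\to\infty$. The literature points to two obstacles.
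\begin{itemize}
\item Long-horizon guarantees rely on forgetting, even for a centralised filter. It is obtained from two-sided mixing \cite{DG,DM}, from drift and local minorisation conditions \cite{Whiteley,DMO}, or from ergodicity, which gives consistency in time average without a rate \cite{vH}. The recent results of \cite{DMG,DMGJ} cover non-compact models, and also proceed by proving exponential stability. The bounds of \cite{Golowich} need no mixing, but the number of particles must grow with the horizon.
\item Independent filters degenerate. Weighted by their likelihood estimates, they do not in general converge uniformly in time at rate $M^{-1/2}$ for fixed $N$, even for mixing models \cite{HW}.
\end{itemize}

In this paper we remove both obstacles for the problem of forecasting the observations. Our criterion is the \emph{regret} \cite{CBL}: the log-likelihood that the exact filter gives to the data, minus the log-likelihood that the algorithm's forecasts give to them. On data drawn from the model, its expectation is the cumulative Kullback--Leibler divergence between the exact and the approximate forecasts. Of the classical mixing condition $\kappa^{-1}\nu\le\tau(\cdot|x)\le\kappa\nu$ we keep only the upper bound, and we add an upper envelope for the likelihoods. The signal may then be reducible, periodic or arbitrarily slow, and likelihoods may vanish.

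Theorem \ref{thMain} shows that a weighted average of $M$ independent filters has regret $O(1/(MN))$ per step for every observation sequence. The processors receive nothing but the observations. Theorem \ref{thExchange} improves the constant by allowing an occasional exchange of particles. Theorem \ref{thLower} shows that the rate of the first result is optimal, and that the second is optimal up to a universal factor. For the hidden state we obtain a squared error that grows linearly with the horizon. Theorem \ref{thLower} shows that no algorithm avoids this growth in our class of models, which is why the horizon-free statement concerns forecasts. We know of no earlier horizon-free rate for independent particle filters that holds without an ergodicity assumption.

Several ingredients are borrowed. Joining independent runs through ratios of transition densities appears in \cite{Lin,CHJ}. Injecting random particles is an established heuristic in robot localisation \cite{Fox}. It is related to defensive sampling \cite{Hesterberg} and to the smoothed particle approximations of \cite{KF}. Lemma \ref{lmSum} combines the binomial identity behind Laplace's add-one rule (see, e.g., \cite{MG}) with a two-point comparison of the kind used by Bennett \cite{Bennett}. Lemma \ref{lmStandard} is a short form of the second-moment calculation of \cite{CDG}. The new point is that one operator bounds the second moment of a standard filter from above and the harmonic mean of a defensive filter from below. A single defensive filter can therefore protect a whole ensemble, whatever the data.

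Section \ref{sBackground} sets up the notation. Section \ref{sEnsembles} contains the algorithms and the main results. Sections \ref{sBit} and \ref{sUnbounded} treat the two examples, and Section \ref{sDiscussion} discusses limitations. The lemmas and the lower bounds are proved in the appendices.

\section{Background}\label{sBackground}

\subsection{Notation and preliminaries}

\begin{itemize}
\item Functions and measures. The state space $\mX$ is a Borel subset of $\Real^{d_x}$, and $B_+$ is the set of bounded measurable functions $\mX\to[0,\infty)$. We write $(f,\mu)=\int f\,d\mu$ and denote the unit function by $\one$.
\item Divergences. $\KL(\mu\|\mu')=\int\log(d\mu/d\mu')\,d\mu$, where $\mu'$ may have mass less than one. For probability measures, Pinsker's inequality gives $|(f,\mu)-(f,\mu')|^2\le2\|f\|_\infty^2\KL(\mu\|\mu')$.
\item Harmonic means. For a random variable $U\ge0$ let $\HM[U]=1/E[1/U]$, with $1/0=\infty$ and $1/\infty=0$. The conditional version $\HM[U|\mF]$ is defined in the same way.
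\end{itemize}
The harmonic mean is monotone and positively homogeneous. For a constant $a\ge0$ and an $\mF$-measurable $U'\ge0$, it also satisfies
\begin{gather}
\HM[a+U]\ge a+\HM[U], \label{eqShift}\\
\HM[U|\mF]\ge U' \ \Longrightarrow\ \HM[U]\ge\HM[U']. \label{eqTower}
\end{gather}
The first property is Jensen's inequality for the concave map $v\mapsto v/(1+av)$ at $v=1/U$. The second is the tower rule for $1/U$.

\subsection{State-space Markov models in discrete time}

The signal is a Markov chain with $X_0\sim\tau_0$ and $X_t\sim\tau_t(\cdot|X_{t-1})$. Given $X_t$, the observation $Y_t$ has density $g_t(\cdot|X_t)$ with respect to a $\sigma$-finite measure $dy$. For the sake of Section \ref{sUnbounded}, we allow $\tau_t$ and $g_t$ to depend on the past observations $y_{1:t-1}$, and we only require $\int g_t(y|x)\,dy\le1$.

Given the observations, define the operators
$$
Q_tf(x)=g_t(y_t|x)\int f(x')\,\tau_{t+1}(dx'|x),\qquad Q_{s,t}=Q_sQ_{s+1}\cdots Q_{t-1},
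$$
where $Q_{t,t}$ is the identity. Let $\xi_1$ be the law of $X_1$. The unnormalised predictive measure $\gamma_t$ is given by $(f,\gamma_t)=(Q_{1,t}f,\xi_1)$. Its normalisation $\xi_t$ is the law of $X_t$ given $y_{1:t-1}$, and $p_t(y)=\int g_t(y|x)\,\xi_t(dx)$ is the exact forecast of $Y_t$. Thus
$$
\gamma_{T+1}=\Big(\prod_{t=1}^Tp_t(y_t)\Big)\,\xi_{T+1}.
$$

\begin{definition}
A filtering algorithm outputs, before it sees $y_t$, a forecast $\hat p_t\ge0$ with $\int\hat p_t(y)\,dy\le1$. After seeing $y_t$ it outputs a probability measure $\hat\xi_{t+1}$. Its unnormalised measure and its regret are
$$
\hat\gamma_{T+1}=\Big(\prod_{t=1}^T\hat p_t(y_t)\Big)\,\hat\xi_{T+1},\qquad
\Reg_T=\sum_{t=1}^T\log\frac{p_t(y_t)}{\hat p_t(y_t)}=\log\frac{(\one,\gamma_{T+1})}{(\one,\hat\gamma_{T+1})}.
$$
We set $\hat\gamma_1=\hat\xi_1=\xi_1$.
\end{definition}

\subsection{Standard particle filter}

We write the bootstrap filter \cite{Gordon} as a recursion on unnormalised predictive measures.

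\begin{algorithm}[Bootstrap filter]\label{alBF}
Let $\eta_t$ be a finite measure with mass $G_t=(\one,\eta_t)$. If $G_t=0$, set $\eta_{t+1}=0$. Otherwise:
\begin{enumerate}
\item Draw $x_t^1,\dots,x_t^N$ independently from $\eta_t/G_t$.
\item On receiving $y_t$, set
$$
\eta_{t+1}=\frac{G_t}{N}\sum_{i=1}^Ng_t(y_t|x_t^i)\,\tau_{t+1}(\cdot|x_t^i).
$$
\end{enumerate}
\end{algorithm}

Drawing from the mixture $\eta_{t+1}/G_{t+1}$ amounts to multinomial resampling followed by a move. The mass $G_{t+1}$ is the usual likelihood estimate.

\section{Ensembles of independent particle filters}\label{sEnsembles}

\subsection{Overview}

We have $M$ processors with $N$ particles each, and we write $K=MN$. The upper bounds rest on two assumptions.

\begin{assumption}\label{asY}
The observations $y_{1:T}$ are any fixed sequence with $(\one,\gamma_{T+1})>0$.
\end{assumption}

\begin{assumption}\label{asEnv}
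There are known constants $\kappa,\kappa'\ge1$, probability measures $\nu_t$ and positive probability densities $\lambda_t$ such that
$$
\tau_t(\cdot|x)\le\kappa\,\nu_t\qquad\mbox{and}\qquad g_t(y|x)\le\kappa'\lambda_t(y)
$$
for all $t\ge1$, $x$ and $y$. We can sample from $\nu_t$ and evaluate $\lambda_t$, and both may depend on $y_{1:t-1}$. We set $S=\kappa\kappa'$ and $r=1+2S/N$.
\end{assumption}

\begin{remark}
Assumption \ref{asEnv} holds for every model with finitely many states and observation values, with constants that depend only on the two cardinalities. It also holds if $\mX$ has finite volume, the transition densities are uniformly bounded, and $Y_t$ is a fixed bounded function of $X_t$ plus non-degenerate Gaussian noise. It does not imply any form of ergodicity.
\end{remark}

One of the $M$ filters is modified so that it keeps exploring the envelope.

\begin{definition}
The \emph{scout} is Algorithm \ref{alBF} with step 2 replaced by
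$$
\eta_{t+1}=\frac{G_t}{N}\Big[\sum_{i=1}^Ng_t(y_t|x_t^i)\,\tau_{t+1}(\cdot|x_t^i)+2S\lambda_t(y_t)\,\nu_{t+1}\Big].
$$
\end{definition}

The extra term is a pseudo-particle with weight $2S\lambda_t(y_t)$, whose offspring are drawn from $\nu_{t+1}$. To analyse it we introduce
$$
\Lambda_tf=S\lambda_t(y_t)\,(f,\nu_{t+1}),\qquad R_t=Q_t+\frac1N\Lambda_t,\qquad R_{s,t}=R_s\cdots R_{t-1}.
$$
We regard $\Lambda_tf$ both as a number and as a constant function. Assumption \ref{asEnv} gives
\begin{equation}
Q_tf\le\Lambda_tf\qquad\mbox{for all } f\in B_+. \label{eqDom}
\end{equation}

The operators $R_t$ describe a signal that may restart from the envelope at any step. The variance of a standard filter can be very large, but only on data that are much better explained with such restarts. On exactly those data the scout earns a much larger likelihood than the exact filter. The next subsection makes this precise.

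\subsection{Moment bounds}

The first lemma says that one extra summand, as large as the ratio of the second moment to the first, pays for all the downward fluctuations of a sum.

\begin{lemma}\label{lmSum}
Let $n\ge0$ and $0\le z\le D$. Let $W_1,\dots,W_n,V$ be independent non-negative random variables with $E[W_i]=z$, $E[W_i^2]\le zD$ and $\HM[V]\ge D$. Then
$$
\HM[W_1+\dots+W_n+V]\ge(n+1)z.
$$
\end{lemma}

\noindent{\bf Proof:} See Appendix \ref{apSum}. $\Box$

\medskip
In the next two lemmas Assumptions \ref{asY} and \ref{asEnv} hold, a filter is started at time $s$ from a deterministic finite measure $\eta_s$, $t\ge s$ and $f\in B_+$.

\begin{lemma}\label{lmStandard}
The bootstrap filter satisfies
$$
E[(f,\eta_t)]=(Q_{s,t}f,\eta_s)\qquad\mbox{and}\qquad E[(f,\eta_t)^2]\le(Q_{s,t}f,\eta_s)\,(R_{s,t}f,\eta_s).
$$
\end{lemma}

\noindent{\bf Proof:} See Appendix \ref{apFilters}. $\Box$

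\begin{lemma}\label{lmScout}
The scout satisfies $\HM[(f,\eta_t)]\ge(R_{s,t}f,\eta_s)$.
\end{lemma}

\noindent{\bf Proof:} See Appendix \ref{apFilters}. $\Box$

\medskip
The quantity $(R_{s,t}f,\eta_s)$ occurs in both lemmas, so we never have to estimate it. This is why no stability assumption is needed.

\subsection{Regret of the ensemble approximation}

\begin{algorithm}[Independent ensemble]\label{alInd}
Let $L=\lceil N/(2S)\rceil$ and $\beta=\kappa Sr^{L-1}$. Time is cut into blocks that start at $s=1,L+1,2L+1,\dots$ The quantities $a^m$, $w^m$, $\eta^m_t$, $\Gamma_t$ and $Z_t$ below are local to the block that starts at $s$.
\begin{enumerate}
\item {\sf Standard filters.} Each processor $m<M$ draws one point $a^m\sim\nu_s$. It runs Algorithm \ref{alBF} from $\eta^m_{s+1}=g_s(y_s|a^m)\,\tau_{s+1}(\cdot|a^m)$.
\item {\sf Scout.} Processor $M$ runs the scout from $\eta^M_{s+1}=\lambda_s(y_s)\,\nu_{s+1}$.
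\item {\sf Weights.} A fusion node holds $\hat\xi_s$, which is a mixture of $\nu_s$ and of laws $\tau_s(\cdot|x)$. Independently for each $m<M$, it draws one component according to the mixture weights. It sets $w^m$ equal to the density of this component with respect to $\nu_s$, evaluated at $a^m$.
\item {\sf Averaging.} The fusion node sets $Z_s=\sum_{m<M}w^m+\beta$ and, for $s<t\le s+L$,
$$
\Gamma_t=\sum_{m<M}w^m\eta_t^m+\kappa S\,r^{s+L-t}\eta_t^M,\qquad Z_t=(\one,\Gamma_t).
$$
For $s\le t<s+L$ the outputs are
\begin{equation}
\hat p_t(y)=\frac{Z_{t+1}(y)}{Z_t},\qquad\hat\xi_{t+1}=\frac{\Gamma_{t+1}}{Z_{t+1}}, \label{eqOutput}
\end{equation}
where $Z_{t+1}(y)$ is the value that $Z_{t+1}$ takes if $y_t=y$.
\end{enumerate}
\end{algorithm}

The forecasts are legitimate. The scout has positive mass, so $Z_t>0$. Integrating $G_{t+1}$ over $y_t$ gives at most $G_t$ for a standard filter and at most $rG_t$ for the scout. Hence $\int Z_{t+1}(y)\,dy\le Z_t$ for $t>s$. For $t=s$ the same inequality follows from $Z_{s+1}(y)=\sum_{m<M}w^mg_s(y|a^m)+\beta\lambda_s(y)$.

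Let $\mF_s$ be generated by all the random draws of the earlier blocks. Given $\mF_s$, the pairs $(a^m,w^m)$ are i.i.d., and
\begin{equation}
0\le w^m\le\kappa,\qquad E[w^mh(a^m)\,|\,\mF_s]=(h,\hat\xi_s)\quad\mbox{for all } h\in B_+. \label{eqWeights}
\end{equation}
Nothing else about the form of the weights is used below.

\begin{theorem}\label{thMain}
Let Assumptions \ref{asY} and \ref{asEnv} hold. For all $M,N,T\ge1$ and all $f\in B_+$ with $(f,\gamma_{T+1})>0$, Algorithm \ref{alInd} satisfies
\begin{equation}
E\left[\frac{(f,\gamma_{T+1})}{(f,\hat\gamma_{T+1})}\right]\le\exp(\varepsilon_T), \label{eqMain}
\end{equation}
where
$$
\varepsilon_T=\frac{2e\kappa S^2}{MN}\,T+\frac{e\kappa S}{M}.
$$
\end{theorem}

\noindent{\bf Proof:} Fix a block start $s$, a time $s<t\le s+L$ and any $f\in B_+$. We first work conditionally on $\mF_s$. Put
$$
z=(Q_{s,t}f,\hat\xi_s),\qquad D=\kappa\,\Lambda_sR_{s+1,t}f.
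$$
By \eqref{eqDom}, and since $Q_{s+1,t}f\le R_{s+1,t}f$, we have $z\le\|Q_{s,t}f\|_\infty\le D$. Decompose
$$
(f,\Gamma_t)=\sum_{m<M}W_m+V,\qquad W_m=w^m(f,\eta^m_t),\qquad V=\kappa S\,r^{s+L-t}(f,\eta^M_t).
$$
The pairs $(w^m,W_m)$, $m<M$, and the variable $V$ are mutually independent.

Apply Lemma \ref{lmStandard} from time $s+1$, given $(a^m,w^m)$. The conditional mean of $(f,\eta^m_t)$ is $Q_{s,t}f(a^m)$. Its conditional second moment is at most
$$
Q_{s,t}f(a^m)\cdot Q_sR_{s+1,t}f(a^m)\le Q_{s,t}f(a^m)\cdot\Lambda_sR_{s+1,t}f.
$$
Using \eqref{eqWeights} and $(w^m)^2\le\kappa w^m$, we get $E[W_m]=z$ and $E[W_m^2]\le zD$. For the scout, Lemma \ref{lmScout} and $r\ge1$ give
$$
\HM[V]\ge\kappa S\lambda_s(y_s)\,(R_{s+1,t}f,\nu_{s+1})=D.
$$

Suppose that $z>0$. Lemma \ref{lmSum}, with $n=M-1$ and with $n=M-2$, yields
$$
E\left[\frac{1}{(f,\Gamma_t)}\right]\le\frac1{Mz},\qquad
E\left[\frac{w^m}{(f,\Gamma_t)}\right]\le E[w^m]\,E\left[\frac1{\sum_{k\ne m}W_k+V}\right]\le\frac1{(M-1)z}.
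$$
In the second bound, which is needed only if $M\ge2$, we dropped $W_m$ from the denominator and used independence and $E[w^m]=1$. Summing over the terms of $Z_s$,
$$
E\left[\frac{Z_s}{(f,\Gamma_t)}\right]\le\frac{1+\beta/M}{z}.
$$
The product of the forecasts in \eqref{eqOutput} telescopes, so $\hat\gamma_t=(\one,\hat\gamma_s)\,\Gamma_t/Z_s$. We have therefore shown that
\begin{equation}
\HM[(f,\hat\gamma_t)\,|\,\mF_s]\ge(1+\beta/M)^{-1}\,(Q_{s,t}f,\hat\gamma_s), \label{eqBlock}
\end{equation}
and this is trivially true if $z=0$.

Since $Q_{s,t}f\in B_+$, we can apply \eqref{eqBlock} and \eqref{eqTower} to each block in turn, from the last to the first. This gives
$$
\HM[(f,\hat\gamma_{T+1})]\ge(1+\beta/M)^{-\lceil T/L\rceil}\,(f,\gamma_{T+1}).
$$
Finally, $L-1<N/(2S)$ implies $r^{L-1}\le e$ and $\beta\le e\kappa S$, while $\lceil T/L\rceil\le2ST/N+1$. Hence $\lceil T/L\rceil\log(1+\beta/M)\le\varepsilon_T$. $\Box$

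\medskip
The regret is controlled on moving windows too, so an early gain cannot conceal a later loss of track.

\begin{corollary}\label{coRegret}
Under Assumptions \ref{asY} and \ref{asEnv}, Algorithm \ref{alInd} satisfies
\begin{equation}
E[\Reg_T]\le\varepsilon_T\qquad\mbox{and}\qquad\Prob\{\Reg_T>\varepsilon_T+x\}\le e^{-x}\quad\mbox{for all } x>0. \label{eqRegret}
\end{equation}
Moreover, $E[\Reg_T-\Reg_{s-1}]\le\varepsilon_{T-s+1}+\log M$ for every block start $s\le T$.
\end{corollary}

\noindent{\bf Proof:} For \eqref{eqRegret}, take $f=\one$ in \eqref{eqMain} and use the inequalities of Jensen and Markov. For the last claim, let $t=\min\{s+L,T+1\}$ and $f=Q_{t,T+1}\one$. In the block that starts at $s$, keep only the scout. Since $V$ is independent of $Z_s$,
$$
E\left[\frac{Z_s}{(f,\Gamma_t)}\,\Big|\,\mF_s\right]\le\frac{M-1+\beta}{D}\le\frac{M(1+\beta/M)}{\|Q_{s,T+1}\one\|_\infty}.
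$$
Use \eqref{eqBlock} for the later blocks, and note that $\prod_{k=s}^Tp_k(y_k)=(Q_{s,T+1}\one,\xi_s)\le\|Q_{s,T+1}\one\|_\infty$. We obtain $E[\exp(\Reg_T-\Reg_{s-1})]\le M\exp(\varepsilon_{T-s+1})$, and Jensen's inequality concludes the proof. $\Box$

\begin{remark}
Three features of Algorithm \ref{alInd} deserve mention.
\begin{enumerate}
\item Steps 1 and 2 use nothing computed by the fusion node or by another processor. Given the data, the runs are independent across processors and across blocks. A recorded data set can therefore be processed in parallel over time as well.
\item Each filter enters the average through one scalar weight. Besides averaging, the fusion node draws $M-1$ particles and evaluates $M-1$ densities per block.
\item There is no term in $N$ alone. The regret per step vanishes as $M\to\infty$ for every fixed $N$.
\end{enumerate}
\end{remark}

\subsection{A variant with occasional exchange}

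Algorithm \ref{alInd} evaluates transition densities at the block boundaries. If the kernels can only be simulated, the filters can restart from the pooled output instead. This also improves the constant.

\begin{algorithm}[Ensemble with exchange]\label{alEx}
Choose a block length $1\le L\le\lceil N/(2S)\rceil$. At a block start $s$, set $\eta_s^m=\hat\xi_s$ for all $m$. During the block the processors work independently. Those with $m<M$ run Algorithm \ref{alBF}, and processor $M$ runs the scout. The outputs are given by \eqref{eqOutput}, with
$$
\Gamma_t=\sum_{m<M}\eta_t^m+r^{s+L-t}\eta_t^M,\qquad Z_t=(\one,\Gamma_t),\qquad s\le t\le s+L.
$$
\end{algorithm}

As before, $\int Z_{t+1}(y)\,dy\le Z_t$.

\begin{theorem}\label{thExchange}
Under Assumptions \ref{asY} and \ref{asEnv}, Algorithm \ref{alEx} satisfies \eqref{eqMain} and \eqref{eqRegret} with
$$
\varepsilon_T=\frac{2eS\,(T+L)}{MN}.
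$$
\end{theorem}

\noindent{\bf Proof:} Condition on $\mF_s$ and put $z=(Q_{s,t}f,\hat\xi_s)$ and $D=(R_{s,t}f,\hat\xi_s)\ge z$. By Lemmas \ref{lmStandard} and \ref{lmScout}, the variables $W_m=(f,\eta_t^m)$, $m<M$, and $V=r^{s+L-t}(f,\eta^M_t)$ satisfy the hypotheses of Lemma \ref{lmSum}. Hence $\HM[(f,\Gamma_t)|\mF_s]\ge Mz$. Since $Z_s=M-1+r^L$, inequality \eqref{eqBlock} holds with $\beta$ replaced by
$$
r^L-1\le L(r-1)r^{L-1}\le2eSL/N.
$$
Iterate over the $\lceil T/L\rceil\le(T+L)/L$ blocks as in Theorem \ref{thMain}. $\Box$

\subsection{Data generated by a model}

Now let $(X_t,Y_t)$ be generated by a state-space model $P^\circ$, independently of the algorithm's random numbers. Denote its exact forecasts and predictive measures by $p_t^\circ$ and $\xi_t^\circ$. The algorithm is run with a model $P$ that satisfies Assumption \ref{asEnv}. Let $d_T=\KL(P^\circ\|P)$ be the divergence between the two laws of $(X_{0:T+1},Y_{1:T})$. It is zero if the model is correct. Expectations now include the data.

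\begin{corollary}\label{coKL}
For Algorithms \ref{alInd} and \ref{alEx}, with the respective $\varepsilon_T$,
$$
\sum_{t=1}^TE\big[\KL(p_t^\circ\|\hat p_t)\big]+E\big[\KL(\xi^\circ_{T+1}\|\hat\xi_{T+1})\big]\le\varepsilon_T+d_T.
$$
\end{corollary}

\noindent{\bf Proof:} We may assume $d_T<\infty$. Fix a finite Borel partition of $\mX$, let $A$ be the cell that contains $X_{T+1}$, and let $I_A$ be its indicator. Under $P^\circ$, the density of $(Y_{1:T},A)$ is $(I_A,\gamma^\circ_{T+1})$. Apply the chain rule conditionally on the algorithm's random numbers. The left-hand side of the claim, with its last divergence restricted to the partition, equals
$$
E\left[\log\frac{(I_A,\gamma^\circ_{T+1})}{(I_A,\gamma_{T+1})}\right]+E\left[\log\frac{(I_A,\gamma_{T+1})}{(I_A,\hat\gamma_{T+1})}\right].
$$
The first term is at most $d_T$ by the data processing inequality. The second is at most $\varepsilon_T$, by \eqref{eqMain} and Jensen's inequality applied for each value of $(Y_{1:T},A)$. Along nested partitions that generate the Borel sets, the restricted divergences increase to $\KL(\xi^\circ_{T+1}\|\hat\xi_{T+1})$. Monotone convergence concludes the proof. $\Box$

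\medskip
For a correct model, Pinsker's inequality turns this into mean square errors. If $|\varphi|\le1$ and $|f|\le1$, then
\begin{gather}
\frac1T\sum_{t=1}^TE\Big[\Big(\int\varphi\,\hat p_t\,dy-\int\varphi\,p_t\,dy\Big)^2\Big]\le\frac{2\varepsilon_T}{T}, \label{eqMSEy}\\
E\Big[\big((f,\hat\xi_{T+1})-(f,\xi_{T+1})\big)^2\Big]\le2\varepsilon_T. \label{eqMSEx}
\end{gather}
The bound \eqref{eqMSEy} is $O(1/(MN))$ uniformly in $T\ge N$. It covers the statistics $(f,\xi_t)$ with $f(x)=\int\varphi(y)g_t(y|x)\,dy$. The bound \eqref{eqMSEx} covers every bounded statistic, but it grows linearly with $T$.

\subsection{Lower bounds and time--error indices}

A \emph{call} to $\tau_t$ returns either a draw from $\tau_t(\cdot|x)$ or the value of its density at $x'$, for points $x$ and $x'$ chosen by the algorithm. An algorithm has \emph{budget $K$} if it learns about the kernels only through calls, and makes at most $K$ calls to each $\tau_t$, $t\ge1$. It may be adaptive and randomised, it knows $\tau_0$, the likelihoods and the envelopes, and its computation and communication are unlimited. Algorithms \ref{alInd} and \ref{alEx} have budget $MN$.

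\begin{theorem}\label{thLower}
Consider any algorithm with budget $K$, run on data generated by the model.
\begin{enumerate}
\item[(a)] Let $T\ge1$ and $S=4n$ with $n\in\{1,\dots,K\}$. There is a model satisfying Assumption \ref{asEnv} with this $S$ for which $E[\Reg_T]\ge ST/(48K)$.
\item[(b)] Let $1\le T\le8K$. There are a model with $S=8$ and a function $|f|\le1$ for which the algorithm's estimate of $(f,\xi_{T+1})$ has mean square error at least $T/(32K)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{apLower}. $\Box$

\medskip
By part (a) and Theorem \ref{thExchange} with $L\le T$, the minimax regret per step is of order $S/K$ for $4\le S\le K$. The order is the same for worst-case data and for data from the model. Part (b) shows that the linear growth in \eqref{eqMSEx} cannot be removed. In particular, at $T=8K$ every algorithm has a state error of at least $1/4$ on some model.

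The time--error index of \cite{CMR} multiplies the running time per step of one filter by the error. Take the time to be $N$, and the error to be the worst-case long-run regret per step. The index is then at most $2e\kappa S^2/M$ for Algorithm \ref{alInd} and at most $2eS/M$ for Algorithm \ref{alEx}. For $S$ as in part (a), it is at least $S/(48M)$ for every algorithm with budget $MN$. Thus the order $1/M$ found in \cite{CMR} for a fixed horizon is attained over an unbounded one, and it is optimal.

\section{Example: A bit that is observed late}\label{sBit}

This example shows that the standard algorithms do not share the property of Theorem \ref{thMain}.

The state is $X_t=(\theta_t,\zeta_t)\in\{-1,1\}^2$. The sign $\zeta_t$ is redrawn uniformly at every step. The sign $\theta_t$ is redrawn uniformly at the times $t=4^k$, $k\ge0$, and is constant in between. With probability $3/4$, the observation $Y_t\in\{-1,1\}$ equals
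\begin{itemize}
\item $\zeta_t$, if $4^k\le t<2\cdot4^k$ (first phase),
\item $\theta_t$, if $2\cdot4^k\le t<4^{k+1}$ (second phase).
\end{itemize}
Assumption \ref{asEnv} holds with uniform envelopes, $\kappa=2$ and $\kappa'=3/2$. The long-run regret per step is therefore at most $98/(MN)$ for Algorithm \ref{alInd} and at most $17/(MN)$ for Algorithm \ref{alEx}.

\begin{proposition}
Run $M\ge1$ independent bootstrap filters with $N\ge1$ particles each on data from this model. Let them resample at every step, by any unbiased scheme, and let $\hat p_t$ be the plain average of their forecasts $\frac1N\sum_ig_t(\cdot|x_t^i)$. Then
$$
\limsup_{T\to\infty}\frac{E[\Reg_T]}{T}>\frac1{16}.
$$
\end{proposition}

\noindent{\bf Proof:} Let $n_t$ be the number of particles with $\theta=1$ in one filter. During a first phase the likelihoods of the particles are i.i.d.\ and independent of their $\theta$-components. Hence $n_t$ is a martingale, absorbed at $0$ and $N$.

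Suppose that $0<n_t<N$. With probability $2^{-N}$, all the particles with $\theta=1$ get likelihood $3/4$ and all the others get $1/4$. The mean increment is then $2n_t(N-n_t)/(N+2n_t)\ge1/3$. So each increment before absorption has conditional second moment at least $2^{-N}/9$. The second moments of the increments add up to at most $N^2$. The event $E_k$ that all $M$ filters are absorbed by time $2\cdot4^k$ therefore satisfies
$$
\Prob(E_k)\ge1-9MN^22^N4^{-k}.
$$

On $E_k$ the forecast is constant throughout the second phase, which has length $\ell=2\cdot4^k$. This forecast and the event $E_k$ are independent of the observations of that phase, each of which is uniform. The expected log-loss of the forecasts over the phase is thus at least $\Prob(E_k)\,\ell\log2$. That of the exact filter is the entropy of these observations. It is at most $\log2+\ell h$, where $h=\frac14\log4+\frac34\log\frac43$.

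All earlier steps contribute a non-negative expected regret. For $T=4^{k+1}-1=2\ell-1$ we obtain
$$
E[\Reg_T]\ge\ell\,\big(\Prob(E_k)\log2-h\big)-\log2.
$$
Let $k\to\infty$ and note that $(\log2-h)/2>0.065$. $\Box$

\medskip
The case $M=1$ is the centralised bootstrap filter. On this model, a fixed independent ensemble of moderate size has a smaller worst-case long-run regret than a centralised bootstrap filter of any size.

\section{Example: Unbounded and unstable signals}\label{sUnbounded}

Finite envelopes rarely exist on unbounded spaces. However, our bounds hold for every observation sequence, so the algorithms can be run on a clipped model at a small cost.

Let $P^\circ$ be a model with states in $\Real^{d_x}$ and observations in $\Real^{d_y}$. Assume that its transition densities $\tau_t^\circ(x'|x)$ and its likelihoods $g^\circ_t(y|x)$ are bounded by a constant $B$. Assume also that there are rough guesses $u_t$ and $v_t$, computed from $Y_{1:t-1}$, and a constant $\alpha>0$ such that
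\begin{equation}
E\big[e^{\alpha\|X_t-u_t\|}\big]\le B\qquad\mbox{and}\qquad E\big[e^{\alpha\|Y_t-v_t\|}\big]\le B\qquad\mbox{for all } t\ge1. \label{eqRough}
\end{equation}
Put $\chi(z)=\min\{1,Ke^{-\alpha\|z\|}\}$ and $A_d=\int_{\Real^d}\chi(z)\,dz$. Let $\nu_t$ and $\lambda_t$ be proportional to $\chi(\cdot-u_t)$ and $\chi(\cdot-v_t)$. The clipped model $P$ has the same initial law as $P^\circ$ and is defined as follows.
\begin{itemize}
\item To draw from $\tau_t(\cdot|x)$, draw $x'\sim\tau^\circ_t(\cdot|x)$ and accept it with probability $\chi(x'-u_t)$. If it is rejected, draw from $\nu_t$ instead.
\item The likelihood is $g_t(y|x)=\chi(y-v_t)\,g_t^\circ(y|x)$.
\end{itemize}
The density of $\tau_t(\cdot|x)$ with respect to $\nu_t$ is $A_{d_x}\tau_t^\circ(x'|x)$ plus the probability of rejection. In step 3 of Algorithm \ref{alInd}, this probability may be replaced by the indicator that one independent trial is rejected. Property \eqref{eqWeights} is preserved, with $\kappa=1+BA_{d_x}$.

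\begin{proposition}
Run Algorithm \ref{alInd} or \ref{alEx} with the clipped model, on data from $P^\circ$. There is a constant $C$, depending only on $B$, $\alpha$, $d_x$ and $d_y$, such that
$$
\sup_{T\ge N}\ \frac1T\sum_{t=1}^TE\big[\KL(p_t^\circ\|\hat p_t)\big]\le\frac{C\,(1+\log K)^q}{K}.
$$
Here $q=3d_x+2d_y$ for Algorithm \ref{alInd} and $q=d_x+d_y$ for Algorithm \ref{alEx}.
\end{proposition}

\noindent{\bf Proof:} Assumption \ref{asEnv} holds with $\kappa=1+BA_{d_x}$ and $\kappa'=1+BA_{d_y}$. Integration in polar coordinates gives $A_d\le C_{\alpha,d}(1+\log K)^d$. By construction,
$$
\frac{dP^\circ}{dP}\le\prod_{t=1}^{T+1}\frac1{\chi(X_t-u_t)}\ \prod_{t=1}^T\frac1{\chi(Y_t-v_t)}.
$$
Since $-\log\chi(z)=(\alpha\|z\|-\log K)_+\le e^{\alpha\|z\|}/K$, condition \eqref{eqRough} gives $d_T\le(2T+1)B/K$. Now apply Corollary \ref{coKL}, using $L\le N\le T$. $\Box$

\medskip
For instance, let $X_t=F_t(X_{t-1})+U_t$ and $Y_t=\Psi_t(X_t)+V_t$. Let $X_0$ be Gaussian, and let $U_t$ and $V_t$ be i.i.d.\ non-degenerate Gaussian noises. Condition \eqref{eqRough} holds in the following two cases.
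\begin{itemize}
\item $\|F_t(x)\|\le\varrho\|x\|+c$ with $\varrho<1$, and $\|\Psi_t(x)\|\le c(1+\|x\|)$. Take $u_t=v_t=0$. The drift may be chaotic or have several wells. For a small noise level $\sigma$ our constant is polynomial in $1/\sigma$, whereas a one-step minorisation across two wells is exponentially small in $1/\sigma^2$.
\item $\Psi_t(x)=x$ and the $F_t$ are uniformly Lipschitz, with any constant. Take $u_t=v_t=F_t(Y_{t-1})$, with $Y_0=E[X_0]$. The signal may diverge exponentially fast.
\end{itemize}

\section{Discussion}\label{sDiscussion}

Independent particle filters can forecast at the optimal Monte Carlo rate for arbitrarily long times, on any data, without help from the ergodicity of the model. Three changes to the scheme of \cite{CMR} are enough: the filters are restarted periodically, the average is weighted, and one filter carries a pseudo-particle. The proof applies one inequality at two levels. Inside the scout, the pseudo-particle covers the fluctuations of $N$ particles. Inside the ensemble, the scout covers the fluctuations of $M-1$ filters.

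The results have limits. The constant $S$ typically grows exponentially with the dimension, and Theorem \ref{thLower} shows that this can only be avoided by using more structure. Continuous coordinates that evolve without noise, such as the recovery variables of the FitzHugh--Nagumo network in \cite{CMR}, violate Assumption \ref{asEnv}. On arbitrary data the bound is one-sided. The ensemble may forecast much better than the exact filter, so $(\one,\hat\gamma_{T+1})$ cannot replace an unbiased likelihood estimate.

Two questions remain open. The first is whether fully independent filters can avoid the extra factor $\kappa S$ that separates Theorem \ref{thMain} from Theorem \ref{thExchange}. The second is whether the rate $1/(MN)$ can be reached with neither transition densities nor any exchange of particles.

\appendix

\section{Proof of Lemma \ref{lmSum}}\label{apSum}

We may assume $z>0$. Let $\Sigma=W_1+\dots+W_n$. Applying \eqref{eqShift} conditionally on $\Sigma$ gives $E[1/(\Sigma+V)]\le E[1/(\Sigma+D)]$.

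Let $W^*$ have the size-biased law of $W_i$, so that $E[h(W^*)]=E[W_ih(W_i)]/z$. Then $E[W^*]\le D$. For $u>0$, the function
$$
\phi(w)=\frac{1-e^{-uw}}{w}=\int_0^ue^{-vw}\,dv
$$
is convex and decreasing. By Jensen's inequality,
$$
1-E[e^{-uW_i}]=z\,E[\phi(W^*)]\ge z\,\phi(D)=q\,(1-e^{-uD}),\qquad q=z/D\in(0,1].
$$
Using independence and the substitution $v=e^{-uD}$, we conclude that
$$
E\left[\frac1{\Sigma+D}\right]=\int_0^\infty e^{-uD}\prod_{i=1}^nE[e^{-uW_i}]\,du\le\frac1D\int_0^1(1-q+qv)^n\,dv\le\frac1{(n+1)qD}=\frac1{(n+1)z}.
$$

\section{Proofs of Lemmas \ref{lmStandard} and \ref{lmScout}}\label{apFilters}

Let $\mathcal G_t$ be generated by the particles drawn before time $t$. Then $\eta_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the particles $x_t^i$ are i.i.d.\ with law $\eta_t/G_t$. All the one-step statements below are trivial if $G_t=0$.

\paragraph{Lemma \ref{lmStandard}.}
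We have $(f,\eta_{t+1})=\frac{G_t}N\sum_iQ_tf(x_t^i)$, so $E[(f,\eta_{t+1})|\mathcal G_t]=(Q_tf,\eta_t)$. Iterating gives the first claim, which is the classical unbiasedness property \cite{DM}. For $f,h\in B_+$, separate the diagonal terms of the double sum and use \eqref{eqDom}:
\begin{align*}
E[(f,\eta_{t+1})(h,\eta_{t+1})\,|\,\mathcal G_t]
&=\frac{N-1}N\,(Q_tf,\eta_t)(Q_th,\eta_t)+\frac{G_t}N\,(Q_tf\cdot Q_th,\eta_t)\\
&\le(Q_tf,\eta_t)\Big[(Q_th,\eta_t)+\frac{G_t}N\Lambda_th\Big]\\
&=(Q_tf,\eta_t)\,(R_th,\eta_t).
\end{align*}
The last expression has the same form as the first, with $Q_tf$ and $R_th$ in $B_+$. Iterating back to time $s$ and taking $h=f$ gives the second claim.

\paragraph{Lemma \ref{lmScout}.}
For the scout,
$$
(f,\eta_{t+1})=\frac{G_t}N\Big[\Big(\sum_{i=1}^NQ_tf(x_t^i)+\Lambda_tf\Big)+\Lambda_tf\Big].
$$
Given $\mathcal G_t$, the variables $W_i=Q_tf(x_t^i)$ are i.i.d.\ with mean $z=(Q_tf,\eta_t)/G_t$. By \eqref{eqDom} they are bounded by $D=\Lambda_tf$, so $z\le D$ and $E[W_i^2|\mathcal G_t]\le zD$. Lemma \ref{lmSum} with $V=D$ shows that the inner bracket has conditional harmonic mean at least $(N+1)z\ge Nz$. By \eqref{eqShift},
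$$
\HM[(f,\eta_{t+1})\,|\,\mathcal G_t]\ge\frac{G_t}N\,(Nz+\Lambda_tf)=(R_tf,\eta_t).
$$
Iterating back to time $s$ with \eqref{eqTower} proves the lemma.

\section{Proof of Theorem \ref{thLower}}\label{apLower}

Following Bakhvalov's method for numerical integration \cite{Bakhvalov}, we hide independent uniform signs in the kernels. A lower bound on the average over the signs implies the same bound for some choice of them. All the envelopes below are uniform.

\paragraph{Part (a).}
Let $J=\lceil2K/n\rceil\le3K/n$. The state is
$$
x=(j,o,k)\in\{1,\dots,n\}\times\{-1,1\}\times\{1,\dots,J\},
$$
and the observation is $Y_t=(j,o)$, without noise. Given signs $\sigma_{t,j,k}$, let $\tau_t$ have density $1+o\,\sigma_{t,j,k}$ with respect to the uniform law, whatever the previous state. Then $\kappa=2$, $\kappa'=2n$ and $S=4n$. The exact forecast is
$$
p_t(j,o)=\frac{1+o\,\bar\sigma_{t,j}}{2n},\qquad\bar\sigma_{t,j}=\frac1J\sum_{k=1}^J\sigma_{t,j,k}.
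$$

A draw from $\tau_t$ is obtained by choosing $(j,k)$ uniformly and setting $o=\sigma_{t,j,k}$. Thus a call of either kind inspects a single sign. The past observations are independent of the signs of time $t$. When $\hat p_t$ is issued, the uninspected signs of time $t$ are therefore still independent and uniform, given the algorithm's information. If $U_j$ of them belong to row $j$, the conditional variance of $\bar\sigma_{t,j}$ is $U_j/J^2$. Also $\sum_jU_j\ge nJ-K\ge nJ/2$.

Normalising $\hat p_t$ can only reduce the regret, so assume that it has mass one. Let $b_j$ be the mean of $o$ given $j$ under $\hat p_t$. The chain rule and Pinsker's inequality give
$$
E\big[\KL(p_t\|\hat p_t)\big]\ge\frac1{2n}\sum_{j=1}^nE\big[(\bar\sigma_{t,j}-b_j)^2\big]\ge\frac1{2n}\cdot\frac{nJ/2}{J^2}=\frac1{4J}\ge\frac{S}{48K}.
$$
Summing over $t$ proves (a).

\paragraph{Part (b).}
Let $J=8K$. The state is $(\theta,o,k)\in\{-1,1\}^2\times\{1,\dots,J\}$, and $Y_t=o$. The sign $\theta$ is uniform at time $0$ and never changes. At time $t$ the pair $(o,k)$ is drawn with density $1+\theta\,o\,\sigma_{t,k}$ with respect to the uniform law. Then $\kappa=4$ and $\kappa'=2$. Given $\theta$ and the signs, the $Y_t$ are independent with means $\theta\bar\sigma_t$, where $\bar\sigma_t=\frac1J\sum_k\sigma_{t,k}$. Take $f=\theta$, so that the target is $\mu=E[\theta\,|\,Y_{1:T},\sigma]$.

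Let $V=\sum_{t\le T}Y_t\bar\sigma_t$. The variables $\theta Y_t\bar\sigma_t$ are i.i.d., with mean $1/J$ and second moment $1/J$. Hence $E[\mu V]=E[\theta V]=T/J$ and $E[V^2]\le T/J+T^2/J^2$. By the Cauchy--Schwarz inequality and $T\le J$,
$$
E[\mu^2]\ge\frac{T}{J+T}\ge\frac T{2J}.
$$

Each call again inspects one sign. Given $\theta$, the observations and the averages $\bar\sigma_t$, the arrays $\sigma_{t,\cdot}$ are independent and each is exchangeable. The target $\mu$ depends on them only through their averages. We may therefore answer the $i$-th newly inspected position of time $t$ with $\sigma_{t,i}$, without changing the joint law of $\mu$ and the algorithm's output. The output is then a function of independent random numbers and of
$$
\mathcal I=\big(Y_{1:T},\ (\sigma_{t,k})_{t\ge1,\,k\le K}\big).
$$
Its mean square error is at least $E[\mu^2]-E[\tilde\mu^2]$, where $\tilde\mu=E[\mu|\mathcal I]=E[\theta|\mathcal I]$.

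Given $\theta$ and the signs in $\mathcal I$, the $Y_t$ are independent with means $\theta s_t$, where $s_t=\frac1J\sum_{k\le K}\sigma_{t,k}$. The law of a sign with mean $\pm s_t$ has divergence at most $s_t^2$ from the uniform law. The mutual information between $\theta$ and $\mathcal I$ is therefore at most $\sum_{t\le T}E[s_t^2]=TK/J^2$. By Pinsker's inequality it is at least $E[\tilde\mu^2]/2$, so $E[\tilde\mu^2]\le2TK/J^2=T/(4J)$. The mean square error is thus at least $T/(4J)=T/(32K)$.

\begin{thebibliography}{99}
\small

\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31, 2015. Russian original, 1959.

\bibitem{Bennett} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57, 1962.

\bibitem{Bolic} M. Boli\'c, P.~M. Djuri\'c and S. Hong. Resampling algorithms and architectures for distributed particle filters. \emph{IEEE Trans. Signal Process.} 53, 2005.

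\bibitem{CDG} F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CHJ} H.~P. Chan, C.~W. Heng and A. Jasra. Theory of parallel particle filters for hidden Markov models. arXiv:1409.4160, 2014.

\bibitem{CMR} D. Crisan, J. M\'iguez and G. R\'ios. A simple scheme for the parallelisation of particle filters and its application to the tracking of complex stochastic systems. arXiv:1407.8071, 2014.

\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DMG} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.

\bibitem{DMGJ} P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models. arXiv:2612.36283, 2026.

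\bibitem{DG} P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.

\bibitem{DMO} R. Douc, E. Moulines and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem{Fox} D. Fox, W. Burgard, F. Dellaert and S. Thrun. Monte Carlo localization: efficient position estimation for mobile robots. \emph{Proc. AAAI}, 1999.

\bibitem{Golowich} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D.~J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem{Gordon} N. Gordon, D. Salmond and A.~F.~M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F} 140, 1993.

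\bibitem{HW} K. Heine and N. Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. \emph{Stochastic Process. Appl.} 127, 2017.

\bibitem{Hesterberg} T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 1995.

\bibitem{KF} D. Koller and R. Fratkina. Using learning for approximation in stochastic processes. \emph{Proc. ICML}, 1998.

\bibitem{Lin} M.~T. Lin, J.~L. Zhang, Q. Cheng and R. Chen. Independent particle filters. \emph{J. Amer. Statist. Assoc.} 100, 2005.

\bibitem{MG} J. Mourtada and S. Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{Sen} D. Sen. Particle filter efficiency under limited communication. arXiv:1904.09623, 2019.

\bibitem{vH} R. van Handel. Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.} 119, 2009.

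\bibitem{Verge} C. Verg\'e, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. \emph{Stat. Comput.} 25, 2015.

\bibitem{Whiteley} N. Whiteley. Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23, 2013.

\bibitem{WLH} N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. \emph{Bernoulli} 22, 2016.

\end{thebibliography}

\end{document}
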